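# The Price of an Unknown Budget in the Selection of Learning Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A player selects among $M$ learning experts that recommend one of $K$ actions, and sees only their advice and its own rewards. The learning curves are fixed in advance, the area above each is at most $B$, and the two best final performances differ by $\Delta$. If $B$ is known, an expected regret of order $B+(K/\Delta)\log(MT)$ is achievable. We show that this rate is lost when $B$ is unknown, and we determine what replaces it. The smallest $F$ for which one player guarantees a regret of $\kappa B+F$ for every $B$ is of order**

$$\frac K\Delta\left(\log(MT)+\frac{\log M\,\log T}{\log\kappa}\right).$$

**This holds for $\kappa$ above an absolute constant, $M\ge K^2$, $\Delta\le1/16$ and $T\ge(K\log M/\Delta^2)^4$. The lower bound is paid on a stationary instance, and is forced by learning curves that jump upward once. It extends to players that read the advice before acting, when $M$ is at least of order $(K\log T)^2$. In particular, the product $\log M\log T$ in the known best-of-both-worlds bound for bandits with expert advice is necessary. The matching algorithm knows neither $B$, $\Delta$ nor $T$.**

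## I. INTRODUCTION

A contextual bandit algorithm often has to be deployed before its best parametrization is known. One can then run $M$ candidates side by side and select among them while they learn. An expert that looks poor today may be the best one later. Allesiardo and Féraud [1] model this as an *adversarial bandit with budget*: the mean reward of each expert never exceeds its final level, and its total shortfall is at most $B$. They prove a regret of $O\big(\frac{M^2}{\Delta}(\log\frac{MT}{\Delta}+B)\big)$ when $B$ is known, and of $B+O(\sqrt{MT\log M})$ when it is not. They leave lower bounds for this model as future work.

There are two ways to attack the problem. The first treats the experts as unrelated arms, so that the theory of corrupted bandits applies ([2], [3]). Here ignorance of the budget costs nothing in order of magnitude. TSALLIS-INF [4] gives $O(B+\frac M\Delta\log T)$ without knowing $B$. For Gaussian arms, even the Lai–Robbins constant is compatible with a constant cost per unit of corruption [5].

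The second way uses the fact that the experts share $K$ actions, so that one reward informs about many experts. This reduces the dependence on $M$ to a logarithm, as in EXP4 [6]. The best result we know for an unknown budget follows from Dann, Wei and Zimmert [7]. Their regret against the best expert is $O(P+\sqrt{PC})$, where $P=\frac K\Delta\log M\log T$ and $C$ is the total corruption of the gap. In the present model $C\le B$, which yields $2B+O(P)$. With a known budget, the product $\log M\log T$ can be replaced by the sum $\log M+\log T$. The case of unrelated arms suggests that a better algorithm might obtain the sum without knowing $B$.

**Our contribution:** We show that no such algorithm exists, and we find the trade-off that holds instead.

- In Section III, we prove that a regret of $\kappa B+o(T)$ at all horizons forces an asymptotic regret $\Omega\big(\frac{K\log(M/K)}{\Delta\log(10\kappa)}\log T\big)$ on a fixed instance with $B=0$. This holds for $M\ge K$ and $\Delta\le1/16$, in the protocol of [1]. A finite-horizon version also covers players that read the advice first.
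- In Section IV, we give an algorithm with one parameter $q$ and regret $O\big(qB+\frac{K\log(Mq)}\Delta(1+\frac{\log T}{\log q})\big)$.
- In Section V, we show that these bounds match up to absolute constants, under the conditions stated in the abstract.

The closest lower bounds are those of [8], [2] and [9]. They show that robustness costs an extra factor $\log T$ when it is required with high probability, or against the best arm in hindsight under an adaptive adversary. That cost disappears for expected regret against a fixed comparator ([4], [7]), which is the criterion used here. A price of robustness is also known for best arm identification [10]. To our knowledge, neither the necessity of $\log M\log T$ nor its trade-off with $\kappa$ was known.

Several ingredients are borrowed. Changing the instance at one of a geometric sequence of times is the scheme of [8], [2] and [9]. Groups of randomly advising experts are used in the minimax lower bounds of [11] and [12], and the second-moment method is classical in detection [13]. Comparing a candidate with an algorithm run on all other experts comes from [14] and [7]. Backtracking after a failed test comes from noisy binary search [15].

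## II. SELECTION OF LEARNING EXPERTS WITH AN UNKNOWN BUDGET

The actions are $A=\{0,\dots,K-1\}$ and the experts are $S=\{1,\dots,M\}$, with $K,M\ge2$. The contexts $x_t$ and reward vectors $y(t)\in[0,1]^A$ are drawn independently over time from a distribution $D_{x,y}$. At time $t$, expert $m$ uses a policy $\pi_{m,t}$. Its *advice* is $a_m(t)=\pi_{m,t}(x_t)$, and its mean reward is $\mu_m(t)=\mathbb E[y_{a_m(t)}(t)]$.

As in Section IV of [1], learning is modeled by an oblivious adversary, which here fixes all the policies before the run. There are levels $\mu_m\in[0,1]$ and a finite budget $B$ such that, for every $m$,

$$\mu_m(t)\le\mu_m\ \text{ for all }t,\qquad \sum_{t\ge1}\big(\mu_m-\mu_m(t)\big)\le B .$$

The progress of an expert therefore does not depend on the player, in contrast with the corralling problem [16]. We write $\mu^*$ for the highest level and $\Delta>0$ for the gap between the two highest. An instance is *stationary* if its policies never change, so that $B=0$.

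We consider two kinds of players. Both have access to the contexts only through the advice.

- A *selecting* player picks an expert $m_t$, as in [1]. It then sees the advice of all experts and receives the reward of $k_t=a_{m_t}(t)$.
- An *advice-first* player sees all the advice, then plays any action $k_t$ and receives its reward, as in [6].

The second kind can simulate the first. The expected regret is

$$R(T)=T\mu^*-\mathbb E\sum_{t=1}^T y_{k_t}(t).$$

*Definition 1:* Fix $K,M,\Delta,T$. A player is *$(\kappa,F)$-robust* if $R(T)\le\kappa B+F$ for every $B$ and every instance with budget $B$ and gap at least $\Delta$. The player may know $K,M,\Delta,T$, but not $B$.

A player whose expected regret against each fixed expert is always at most $F$ is $(1,F)$-robust. Theorem 3 of [1] is a guarantee of this type. Logarithms are natural, and $O$, $\Omega$, $\Theta$ hide only absolute constants.

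## III. SELECTION OF LEARNING EXPERTS AS A REPEATED DETECTION PROBLEM

### Experts on a Plateau

Let $M\ge K$ and $0<\Delta\le1/16$. Expert $M$ always advises action $0$, whose reward is $1/2$. The other experts are split into groups $S_1,\dots,S_{K-1}$, each of size at least

$$r=\lfloor (M-1)/(K-1)\rfloor .$$

A context consists of independent uniform signs $z_1,\dots,z_{M-1}$ and $\sigma_1,\dots,\sigma_{K-1}$. Given the context, action $k\ge1$ has a Bernoulli reward of mean $p+4\Delta\sigma_k$, where $p=\frac12-2\Delta$. An expert $m\in S_k$ can be in two states.

- *Untrained:* it advises $k$ if $z_m=1$, and $0$ otherwise. Its mean reward is $\frac12-\Delta$.
- *Trained:* it advises $k$ if $\sigma_k=1$, and $0$ otherwise. Its mean reward is $\frac12+\Delta$.

In the stationary instance $I_0$, no expert is ever trained. In the instance $I_{m,\tau}$, expert $m$ alone is trained, from time $\tau+1$ on, and the budget is $2\Delta\tau$. All these instances have gap $\Delta$ and the same $D_{x,y}$. The advice also has the same law in all of them, so only the rewards can reveal that an expert has left its plateau.

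For a selecting player, a *probe* of group $k$ is a round with $m_t\in S_k$. For an advice-first player, it is a round with $k_t=k$. On $I_0$, each probe costs at least $\Delta$ in expectation. We define

$$\Lambda=\log\Big(1+\frac r\ell\Big),\qquad \ell=\begin{cases}1&\text{for a selecting player,}\\ 1+2\log(4T)&\text{for an advice-first player.}\end{cases}$$

Note that $\log\frac{M}{K\ell}\le\Lambda\le\log M$. Let $c_0=10^{-5}$. No constant in this paper is optimized.

*Lemma 1:* Fix a group $k$ and integers $\tau\ge0$ and $W\ge\Lambda/\Delta^2$ with $\tau+W\le T$. Suppose that $R(T)\le\Delta W/2$ on $I_{m,\tau}$ for every $m\in S_k$. Then, on $I_0$, the expected number of probes of group $k$ during $(\tau,\tau+W]$ is at least $c_0\Lambda/\Delta^2$.

All proofs are in the appendix. The lemma says that merely noticing that some expert has improved, with constant probability, already costs a factor $\Lambda$.

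### Lower Bounds on the Regret

A robust player must notice an improvement at time $\tau$ by time $O(\kappa\tau)$. Since $\tau$ is unknown, it pays the cost of Lemma 1 again each time the clock is multiplied by $O(\kappa)$.

*Theorem 1:* Let $M\ge K\ge2$, $0<\Delta\le1/16$, $\kappa\ge1$ and $F\ge0$. On the stationary instance $I_0$, every $(\kappa,F)$-robust player of either kind satisfies

$$R(T)\ \ge\ c_0\,\frac{(K-1)\Lambda}{\Delta}\left\lfloor\frac{\log(T/\tau_0)}{\log(10\kappa)}\right\rfloor,\qquad\text{where }\tau_0=\Big\lceil\frac F\Delta+\frac\Lambda{\Delta^2}\Big\rceil .$$

If the player does not know the horizon, any sublinear guarantee is enough.

*Theorem 2:* Let $K,M,\Delta,\kappa$ be as in Theorem 1, and let $f(T)=o(T)$. Suppose that one selecting player satisfies $R(T)\le\kappa B+f(T)$ for all $T$ and all instances of gap $\Delta$. Then, on $I_0$,

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ c_0\,\frac{(K-1)\log(1+r)}{\Delta\log(10\kappa)} .$$

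Recall that $1+r\ge M/K$. The function $f$ may depend arbitrarily on $K$, $M$ and $\Delta$.

## IV. SELECTION OF LEARNING EXPERTS BY SEARCH, AUDIT AND BACKTRACKING

To match Theorem 1, a player should examine the rivals of its favorite expert only once each time the clock is multiplied by a large factor $q$. The error probability of an examination cannot shrink polynomially with time, since that would cost $\log^2T$ in total. Errors will therefore keep occurring, and they must be cheap to repair.

Let $q\ge4$ be a power of two, and set

$$\lambda=5\log(Mq),\qquad H=K\lambda .$$

For $\epsilon\in(0,1]$, let $n(\epsilon)$ be the smallest power of two that is at least $2^{20}H/\epsilon^2$.

### Sharing the Observations

The building block is EXP4-IX [17], tuned for a confidence level $e^{-\lambda}$.

**Algorithm 1** EXP4-IX$(S',n)$

1. Set $\gamma=\sqrt{\lambda/(Kn)}$ and give weight $1$ to each expert of $S'$.
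2. **For** each step $j=1,\dots,n$:
   - Select an expert with probability proportional to its weight. Let $k_j$ be its advice and $Y_j$ the reward.
   - Let $P_j(k)$ be the total probability of the experts that advise $k$.
   - Set $\tilde c_j(k)=(1-Y_j)[\![k=k_j]\!]/(P_j(k)+\gamma)$.
   - For each $k$, multiply the weights of the experts that advise $k$ by $e^{-\gamma\tilde c_j(k)}$.

### Auditing a Candidate

Given a candidate $i$, a *node* $(u,v,L)$ with $u>v$ records a claim: expert $i$ earns about $u$, and its best rival earns about $v$. An audit tests this claim over $L$ rounds, while selecting $i$ on all but $n(u-v)$ of them.

**Algorithm 2** AUDIT$(i,u,v,L)$

1. Set $\epsilon=u-v$ and $n=n(\epsilon)$. Cut the next $L$ rounds into $n$ equal blocks. In each block, independently, draw one *exploration round* uniformly. The other rounds are *exploitation rounds*.
2. On the exploration rounds, run a fresh copy of EXP4-IX$(S\setminus\{i\},n)$.
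3. On the exploitation rounds, select $i$. If the running sum of $v-y_{k_t}(t)$ over these rounds exceeds $\epsilon L$, stop at once and **fail**.
4. After $L$ rounds, let $\hat u$ and $\hat v$ be the average rewards of the exploitation and exploration rounds respectively. **Pass** if $|\hat u-u|\le\epsilon/4$ and $|\hat v-v|\le\epsilon/4$. Otherwise **fail**.

### Backtracking

After a pass, the fresh estimates are audited over a period $q$ times longer. After a failure, the player steps back by one level only.

**Algorithm 3** SEARCH, AUDIT AND BACKTRACK (SAB)

**For** $s=s_0,2s_0,4s_0,\dots$, where $s_0$ is the smallest power of two that is at least $H$:

1. *Search.* Run EXP4-IX$(S,s)$ on the next $s$ rounds. Let $i$ be its most selected expert and $u$ its average reward. Then run EXP4-IX$(S\setminus\{i\},s)$ on the next $s$ rounds, and let $v$ be its average reward.
2. Start with an empty stack. If $u>v$ and $n(u-v)\le s/2$, push $(u,v,s)$.
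3. **While** the stack is not empty, run AUDIT$(i,u,v,L)$ on its top node $(u,v,L)$. If the audit passes, push $(\hat u,\hat v,qL)$. If it fails, pop the top node.

A pass gives $\hat u-\hat v\ge\epsilon/2$, so $n$ grows by a factor at most $4\le q$. Hence $n\le L/2$ at every node. Both numbers are powers of two, so the blocks are well defined.

*Theorem 3:* There is an absolute constant $C$ such that, for every power of two $q\ge4$, every instance with budget $B$ and gap $\Delta$, and every $T\ge1$, the selecting player SAB satisfies

$$R(T)\le C\,qB+C\,\frac{K\log(Mq)}{\Delta}\left(1+\frac{\log T}{\log q}\right).$$

## V. APPLICATION OF THE BOUNDS TO THE PRICE OF AN UNKNOWN BUDGET

The point of comparison is the following routine bound.

*Proposition 1:* A selecting player that knows $B$ and $T$ can guarantee $R(T)=O\big(B+\frac K\Delta\log(MT)\big)$.

For either kind of player, let $F^*(\kappa)$ be the infimum of the values $F$ for which a $(\kappa,F)$-robust player exists.

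*Theorem 4:* There is an absolute constant $\kappa_0$ such that the following holds. Let $\kappa\ge\kappa_0$, $K\ge2$, $0<\Delta\le1/16$, $T\ge(K\log M/\Delta^2)^4$ and $M\ge(K\ell)^2$, with $\ell$ as in Section III. Then

$$F^*(\kappa)=\Theta\left(\frac K\Delta\Big(\log(MT)+\frac{\log M\,\log T}{\log\kappa}\Big)\right).$$

Under these conditions, there are three consequences.

- For constant $\kappa$, not knowing the budget multiplies the stationary term of Proposition 1 by $\Theta(\min\{\log M,\log T\})$. Every $(2,F)$-robust player is $(\kappa_0,F)$-robust, so the term $\frac K\Delta\log M\log T$ of [7] is optimal.
- The stationary term of Proposition 1 can be kept, up to a constant, exactly when $\kappa\ge\min\{M,T\}^{\Omega(1)}$. For $T\ge M$, its price is a polynomial in $M$ in front of $B$.
- In the bound of [1] for a known budget, the coefficient $M^2/\Delta$ of $B$ can be reduced to $O(M^a)$, for any $a\in(0,1]$. At the same time, the logarithmic term becomes $O\big(\frac K{a\Delta}\log(MT)\big)$, and $B$ need not be known.

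## VI. CONCLUSION

With unrelated arms, the exploration needed in a stationary problem also protects against an unknown budget. This is no longer true when observations are shared. A player that knows the budget pays the $\log M$ cost of searching the experts once. A robust player must pay it about $\log T/\log\kappa$ times, and SAB shows that this is enough.

Two regimes remain open. When $M$ is close to $K$, the lower bound contains $\log(M/K)$ and the upper bound contains $\log M$. For advice-first players, the lower bound weakens when $\log T$ approaches $M/K$.

## APPENDIX

### Proof of Lemma 1

Let $P_0$ and $P_m$ be the laws of the player's observations and internal randomness on $I_0$ and $I_{m,\tau}$. Let $N$ be the number of probes of group $k$ in $(\tau,\tau+W]$. For $m\in S_k$, put $w_m(t)=1$ if $a_m(t)=k$, and $w_m(t)=-1$ otherwise.

On every instance, these signs are uniform and independent of each other and of the past. The laws differ in one respect only. After time $\tau$, given the past, the advice and the choice of action $k$, the reward has mean $p$ under $P_0$ and mean $p+4\Delta w_m(t)$ under $P_m$.

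*Step 1: the player probes often under $P_m$.* Consider $t>\tau$ and condition on the advice. Action $k$ has mean $\frac12+2\Delta$ or $\frac12-6\Delta$, and the best other action has mean $\frac12$. So expert $m$ advises the best action. For $t\le\tau$, no action has conditional mean above $\frac12$. No round therefore has negative expected regret, and on $I_{m,\tau}$,

$$R(T)\ge2\Delta\,\mathbb E_m\#\{t\in(\tau,\tau+W]:w_m(t)=1,\ k_t\ne k\}\ge\Delta(W-2\,\mathbb E_mN).\tag{1}$$

The last step uses that action $k$ is played only during probes. The hypothesis now gives $\mathbb E_mN\ge W/4$. Define

$$\beta=\frac{16\Delta^2}{p(1-p)}\in[64\Delta^2,70\Delta^2],\qquad n=\Big\lfloor\frac{\Lambda}{64\beta}\Big\rfloor\le\frac W8 .$$

Since $\mathbb E_mN\le n+W\,P_m(N>n)$, we have

$$P_m(N>n)\ge1/8.\tag{2}$$

*Step 2: truncated likelihood ratios.* Let $e_t$ indicate that $t$ is one of the first $n$ probes counted by $N$. Put $\xi_t=[\![k_t=k]\!]\,\frac{y_k(t)-p}{p(1-p)}$ and

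$$Q_m(t)=\prod_{\tau<t'\le t}\big(1+4\Delta\,e_{t'}\,w_m(t')\,\xi_{t'}\big).$$

Then $Q_m(\tau+W)$ is the density, with respect to $P_0$, of the process whose rewards follow $P_m$ on these first $n$ probes and $P_0$ elsewhere. That process agrees with $P_m$ until the reward of probe $n+1$ is drawn. Hence

$$P_m(N>n)=\mathbb E_0\big[Q_m(\tau+W)\,[\![N>n]\!]\big].\tag{3}$$

Let $\mathcal G_t$ be the player's information just before the reward of round $t$, including the advice and the action of that round. Under $P_0$, we have $\mathbb E_0[\xi_t\mid\mathcal G_t]=0$ and

$$\mathbb E_0[Q_m(t)^2\mid\mathcal G_t]\le(1+\beta e_t)\,Q_m(t-1)^2 .$$

So $Q_m(t-1)^2\exp(-\beta\sum_{t'<t}e_{t'})$ is a nonnegative supermartingale for $(\mathcal G_t)$, starting at $1$. The time of each probe is a stopping time. Optional stopping, at a fixed time and at each of the first $n$ probes, gives

$$\mathbb E_0[Q_m(t-1)^2]\le e^{\beta n},\qquad\sum_t\mathbb E_0[e_t\,Q_m(t-1)^2]\le n\,e^{\beta n}.\tag{4}$$

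Here and below, sums run over $t\in(\tau,\tau+W]$.

*Step 3: the mixture is close to $P_0$.* Let $\bar Q$ be the average of $Q_m(\tau+W)$ over $m\in S_k$, and put

$$X_t=\frac1{|S_k|}\sum_{m\in S_k}Q_m(t-1)\,w_m(t),\qquad V_t=\frac1{|S_k|^2}\sum_{m\in S_k}Q_m(t-1)^2 .$$

The average of the $Q_m(t)$ is a martingale with increments $4\Delta e_t\xi_tX_t$. Therefore

$$\mathbb E_0(\bar Q-1)^2\le\beta\sum_t\mathbb E_0[e_tX_t^2].$$

We claim that the last sum is at most $\ell ne^{\beta n}/r$. This is clear if $n=0$, so let $n\ge1$.

A selecting player fixes $e_t$ before the signs of round $t$ are drawn. Thus $\mathbb E_0[e_tX_t^2]=\mathbb E_0[e_tV_t]$, and (4) proves the claim.

An advice-first player can wait for favorable signs. Given the past, Hoeffding's inequality shows that $X_t^2>xV_t$ has probability at most $2e^{-x/2}$. Integrating from $x=\ell-1=2\log(4T)$ gives $\mathbb E_0(X_t^2-(\ell-1)V_t)_+\le\mathbb E_0V_t/T$. By (4),

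$$\sum_t\mathbb E_0[e_tX_t^2]\le(\ell-1)\sum_t\mathbb E_0[e_tV_t]+\frac1T\sum_t\mathbb E_0V_t\le\frac{((\ell-1)n+1)\,e^{\beta n}}r,$$

which proves the claim.

Now $\beta n\le\Lambda/64$, and $\sqrt{1+x}\,\log(1+x)\le x$ for $x\ge0$. Taking $x=r/\ell$,

$$\mathbb E_0(\bar Q-1)^2\le\frac\ell r\cdot\frac\Lambda{64}\,e^{\Lambda/2}\le\frac1{64}.$$

The law with density $\bar Q$ is thus within total variation distance $\frac12\mathbb E_0|\bar Q-1|\le\frac1{16}$ of $P_0$. With (2) and (3), this gives $P_0(N>n)\ge1/16$. Finally,

$$\mathbb E_0N\ge\frac{n+1}{16}\ge\frac{\Lambda}{1024\,\beta}\ge\frac{c_0\Lambda}{\Delta^2}.\qquad\square$$

### Proof of Theorem 1

Let $\rho=1+\lceil8\kappa\rceil\le10\kappa$, $\tau_j=\rho^j\tau_0$ and $W_j=\tau_{j+1}-\tau_j\ge8\kappa\tau_j$. Then $W_j\ge\Lambda/\Delta^2$. On $I_{m,\tau_j}$, robustness gives

$$R(T)\le2\kappa\Delta\tau_j+F\le\Delta W_j/4+\Delta W_j/8 .$$

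So Lemma 1 applies to every group and every $j\ge0$ with $\tau_{j+1}\le T$. There are at least $\lfloor\log(T/\tau_0)/\log(10\kappa)\rfloor$ such intervals, and they are disjoint. On $I_0$, the regret is at least $\Delta$ times the expected number of probes. Summing over groups and intervals proves the theorem. $\square$

### Proof of Theorem 2

Keep $\rho$, and take $\tau_j=\rho^j$ and $W_j=\tau_{j+1}-\tau_j\ge\tau_{j+1}/2$. For all large $j$, we have $f(\tau_{j+1})\le\Delta W_j/4$ and $W_j\ge\Lambda/\Delta^2$. Lemma 1, used with horizon $\tau_{j+1}$, then applies to every group. Here $\Lambda=\log(1+r)$ does not depend on the horizon. Up to an additive constant, at least $\log T/\log\rho$ of these intervals end by time $T$. We conclude as before. $\square$

### Proof of Theorem 3

We first adapt the analysis of [17] so that it holds uniformly over time and is stated in terms of mean rewards.

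*Lemma 2:* Let $\lambda\ge\max\{2,\log M\}$, $H=K\lambda$ and $n\ge H$. Run EXP4-IX$(S',n)$ on steps whose pairs (advice, reward vector) are independent. Let $\bar\mu_m(j)$ be the mean reward of expert $m$ at step $j$, and $m_j$ the expert selected. Fix $m\in S'$ and define

$$Z=\max_{0\le J\le n}\sum_{j\le J}\big(\bar\mu_m(j)-Y_j\big),\qquad Z'=\max_{0\le J\le n}\sum_{j\le J}\big(Y_j-\bar\mu_{m_j}(j)\big).$$

The bounds $Z\le7\sqrt{Hn}$ and $Z'\le\sqrt{Hn}$ hold in expectation. They also hold together with probability at least $1-3e^{-\lambda}$.

*Proof:* The maximal Azuma–Hoeffding inequality gives $P(Z'\ge x)\le e^{-2x^2/n}$. This bounds $\mathbb EZ'$, and shows that $Z'>\sqrt{Hn}$ has probability at most $e^{-\lambda}$.

Write $a_j$ for the advice of $m$ at step $j$, and let $U_j=\gamma\sum_k\tilde c_j(k)\in[0,1]$. The usual bound for exponential weights with nonnegative losses gives, for every $J$,

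$$\sum_{j\le J}\sum_kP_j(k)\tilde c_j(k)\le\sum_{j\le J}\tilde c_j(a_j)+\frac{\log M}\gamma+\frac\gamma2\sum_{j\le J}\sum_kP_j(k)\tilde c_j(k)^2 .$$

We have $\sum_kP_j(k)\tilde c_j(k)=1-Y_j-U_j$ and $P_j(k)\tilde c_j(k)\le1$. Hence

$$\sum_{j\le J}(1-Y_j)\le\sum_{j\le J}\tilde c_j(a_j)+\frac\lambda\gamma+\frac32\sum_{j\le n}U_j.\tag{5}$$

For $c\in[0,1]$ and $P>0$, we have $\frac{\gamma c}{P+\gamma}\le\frac{\gamma c}{P+\gamma c}\le\log(1+\frac{\gamma c}P)$. Average first over the selected expert and then over the data of step $j$. This shows that $e^{\gamma\tilde c_j(a_j)}$ has conditional mean at most $1+\gamma(1-\bar\mu_m(j))$. By Ville's inequality, with probability at least $1-e^{-x}$,

$$\sum_{j\le J}\tilde c_j(a_j)\le\sum_{j\le J}(1-\bar\mu_m(j))+\frac x\gamma\quad\text{for all }J.$$

Also, $e^{U_j}\le1+2U_j$ has conditional mean at most $1+2\gamma K$. So $\sum_jU_j\le2\gamma Kn+x$ with probability at least $1-e^{-x}$.

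Insert both bounds in (5), and use $\gamma\le1$ and $\lambda/\gamma=\gamma Kn=\sqrt{Hn}$. We obtain $Z\le(4+\frac{5x}{2\lambda})\sqrt{Hn}$ with probability at least $1-2e^{-x}$. Taking $x=\lambda$ gives the probability bound, and integrating over $x$ gives the expectation. $\square$

*Notation.* Number the experts so that $\mu_1=\mu^*$ and $\mu_2=\mu^*-\Delta$. For a candidate $i$, let $m'=2$ if $i=1$, and $m'=1$ otherwise. Thus $m'$ has the highest level in $S\setminus\{i\}$.

A *period* is a search or an audit. Its *shortfall* $b$ is the sum of $(\mu_1-\mu_1(t))+(\mu_2-\mu_2(t))$ over the rounds it actually uses. The shortfalls of all periods add up to at most $2B$. Statements about a period are conditional on the history at its start.

For a node $(u,v,L)$ with candidate $i$, let $\epsilon=u-v$ and $n=n(\epsilon)$, and define

$$d=\max\{|u-\mu_1|,|v-\mu_2|\},\qquad D=\epsilon+d,\qquad\omega=\begin{cases}Dn&\text{if }i=1,\\DL&\text{if }i\ne1.\end{cases}$$

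We call $\omega$ the *weight* of the node. The node is *accurate* if $i=1$ and $d\le\epsilon/8$, and *inaccurate* otherwise. Let $G=2^{24}H/\Delta$. From $|\epsilon-\Delta|\le2d$ and $2^{20}H\le n\epsilon^2<2^{21}H$, we get the following facts.

- **(F1)** $\Delta/2\le D\le\Delta+3d$.
- **(F2)** If $i=1$ and $D\le2\epsilon$, then $\Delta\le4\epsilon$, so $\omega\le2^{22}H/\epsilon\le G$.
- **(F3)** If the node is accurate, then $\epsilon\le4\Delta/3$, so $\omega\ge2^{20}H/\epsilon\ge G/22$.
- **(F4)** The node pushed after a pass has weight at most $2q\omega$. Indeed, $D$ at most doubles, $n$ grows by a factor at most $4$, and $L$ grows by the factor $q$.

*Lemma 3:* Consider a search at scale $s$, and define $d$ from its output $(u,v)$ as above.

(a) Its expected regret and $s\,\mathbb Ed$ are both at most $\Delta s+16\sqrt{Hs}+b$.

(b) Suppose that $s\ge G/\Delta$ and $b<\Delta s/256$. If the bounds of Lemma 2 hold in both runs, then $i=1$, $d\le\Delta/128$, and an accurate node is pushed. This has probability at least $1-6e^{-\lambda}$.

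*Proof:* Apply Lemma 2 with expert $1$ in the first run and with expert $m'$ in the second. Each of $s|u-\mu_1|$ and $s|v-\mu_{m'}|$ is at most $Z+Z'$ plus the shortfall of the corresponding run. Since $\mu_{m'}$ is within $\Delta$ of both $\mu_1$ and $\mu_2$, (a) follows.

For (b), note that $8\sqrt{Hs}\le\Delta s/512$. In the first run,

$$\Delta\,\#\{t:m_t\ne1\}\le\sum_t(\mu_1-\mu_{m_t}(t))\le b+Z+Z'<\Delta s/2 .$$

So $i=1$, and then $d\le b/s+8\sqrt{H/s}\le\Delta/128$. It follows that $\epsilon\ge\Delta/2$, $d\le\epsilon/8$ and $n(\epsilon)\le2^{23}H/\Delta^2\le s/2$. $\square$

*Lemma 4:* Consider an audit of a node of weight $\omega$, and let $\delta=5e^{-\lambda}$.

(a) Its expected regret is at most $3\omega+\mathbb Eb$.

(b) There is an event $\mathcal E$, determined at the end of the audit and of probability at least $1-\delta$, with the following property. If $\mathcal E$ holds and $b<DL/128$, then either an inaccurate node is popped, or an accurate node is pushed and $\omega\le G$.

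*Proof:* Put $\theta=\epsilon/128$, so that $\theta n\ge8\sqrt{Hn}\ge1$. The exploration steps have independent data, and $\bar\mu_m(j)$ is the average of $\mu_m(t)$ over block $j$. So Lemma 2 applies, with expert $m'$, to the exploration run continued through all $n$ blocks.

(a) Every block whose exploration round was played has been completed, except perhaps the last. Let $b'$ be the part of $b$ due to $m'$. The sum of $\mu_1-Y_j$ over the exploration steps played is at most

$$n(\mu_1-\mu_{m'})+Z+b'+1,\qquad\text{where }\mathbb EZ\le\theta n .$$

If $i=1$, the exploitation rounds cost at most $\mathbb E(b-b')$. By (F1), the total is at most $2Dn+2\theta n+\mathbb Eb$.

If $i\ne1$, we have $\mu_1-v\le D$. By the stopping rule, the sum of $\mu_1-y_{k_t}(t)$ over the exploitation rounds is at most $DL+\epsilon L+1$. The total is at most $2DL+3\theta n+\mathbb Eb$. Both totals are at most $3\omega+\mathbb Eb$.

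(b) Let $\mathcal E$ be the event that, along the rounds actually played:

- all partial sums defining $Z$ and $Z'$ are at most $\theta n$;
- all partial sums of $y_{k_t}(t)-\mu_i(t)$ over the exploitation rounds have absolute value at most $\theta L/2$.

The first condition fails with probability at most $3e^{-\lambda}$. Given the positions of the exploration rounds, the maximal Hoeffding inequality shows that the second fails with probability at most $2e^{-\theta^2L/2}\le2e^{-\lambda}$.

Assume $\mathcal E$ and $b<DL/128$. If the audit uses all its $L$ rounds, at least $L/2$ are exploitation rounds, and so

$$\hat u\le\mu_i+\theta,\qquad\mu_{m'}-b/L-\theta\le\hat v\le\mu_{m'}+\theta.\tag{6}$$

If moreover $i=1$, then $\hat u\ge\mu_1-2b/L-\theta$, and so

$$\hat d:=\max\{|\hat u-\mu_1|,|\hat v-\mu_2|\}\le\theta+D/64.\tag{7}$$

*Case $i\ne1$.* Suppose that the audit passes. By (6) and $\theta+\epsilon/4\le\epsilon/3$,

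$$\mu_1-b/L-\epsilon/3\le v<u\le\mu_2+\epsilon/3 .$$

Since $u-v=\epsilon$, this gives $\Delta+\epsilon/3\le b/L$. In particular, $\mu_1$ and $\mu_2$ lie in $[\mu_1-b/L,\mu_1]$, while $u$ and $v$ lie within $\epsilon/3$ of this interval. So $d\le b/L+\epsilon/3$ and $D\le5b/L$, a contradiction. The audit therefore fails, and an inaccurate node is popped.

*Case $i=1$, and the audit passes.* Then $d\le\hat d+\epsilon/4$, which together with (7) gives $D\le2\epsilon$. So $\omega\le G$ by (F2). Using (7) again, $\hat d\le\epsilon/16\le(\hat u-\hat v)/8$. The new node is accurate.

*Case $i=1$, and the audit fails.* Suppose that the node is accurate, so that $v\le\mu_1$ and $D\le2\epsilon$. The running sum of $v-y_{k_t}(t)$ never exceeds $b+\theta L/2<\epsilon L$, so the audit is not stopped early. Then (7) gives $\hat d\le\epsilon/16$. Hence $|\hat u-u|$ and $|\hat v-v|$ are at most $\epsilon/16+\epsilon/8$, and the audit passes, a contradiction. The popped node is therefore inaccurate. $\square$

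We can now prove the theorem. Note that $\delta\le1/(1600\,q)$.

*Step 1: the searches.* Let the algorithm run forever. Call *cycle $s$* the search at scale $s$ together with the audits that follow it. Let $p_s$ be the probability that this cycle starts, and let $b_s$ be its total shortfall, equal to zero if it never starts.

Let $s\ge G/\Delta$. Suppose that $b_s<\Delta s/256$ and that the search pushes an accurate node. By (F1), every audit of the cycle has $b<DL/128$.

Consider the number of accurate nodes minus the number of inaccurate nodes in the stack. It starts at $1$ and moves by $\pm1$ at each audit. By Lemma 4(b), it increases whenever $\mathcal E$ holds. It equals $0$ when the stack is empty. So the cycle can end only if, at some time, the audits violating $\mathcal E$ outnumber the others.

Let $J$ be the running difference between these two counts of audits. The process $(\frac{1-\delta}\delta)^J$ is a nonnegative supermartingale, so $J$ reaches $1$ with probability at most $\delta/(1-\delta)$. We add the failure probability of Lemma 3(b) and apply Markov's inequality to $b_s$:

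$$p_{2s}\le\frac{p_s}4+\frac{256\,\mathbb Eb_s}{\Delta s}.$$

Thus $g_s=\Delta s\,p_s$ satisfies $g_{2s}\le g_s/2+512\,\mathbb Eb_s$. The first scale $s\ge G/\Delta$ has $g_s\le2G$, so

$$\sum_{s\ge G/\Delta}g_s\le4G+2048B .$$

At these scales, $\sqrt{Hs}\le\Delta s$. The smaller scales contribute geometric sums of order $G$. Hence

$$\sum_sp_s\big(\Delta s+\sqrt{Hs}\big)=O(G+B).\tag{8}$$

By Lemma 3(a), all searches together cost $O(G+B)$. By (F1), a node pushed by a search has weight at most $(\Delta+3d)s$. By Lemma 3(a) and (8), the expected total weight of these nodes is also $O(G+B)$.

*Step 2: the audits.* Define the potential of the stack by

$$\Phi=2\sum_{\text{inaccurate nodes}}\omega\ -\ 2G\cdot\#\{\text{accurate nodes}\}.$$

Consider an audit of a node of weight $\omega$, which changes $\Phi$ into $\Phi'$. A push increases the potential by at most $4q\omega$, by (F4). A pop increases it by at most $44\omega\le11q\omega$, by (F3). So we always have $\omega+\Phi'-\Phi\le12q\omega$.

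If $\mathcal E$ holds and $b<DL/128$, Lemma 4(b) gives $\omega+\Phi'-\Phi\le-\omega$. If $b\ge DL/128$, then $\omega\le128\,b$. In all cases,

$$\omega+\Phi'-\Phi\le-\omega+13q\,\omega\,[\![\mathcal E\text{ fails}]\!]+1664\,q\,b .$$

Since $13q\delta\le1$,

$$\omega+\mathbb E[\Phi'-\Phi]\le1664\,q\,\mathbb Eb.\tag{9}$$

*Step 3: summation.* Consider the periods that start by time $T$. There are at most $T$ of them. We let the last one finish, which can only increase the regret because $\mu_1-\mu_{m_t}(t)\ge0$.

A node at height $h\ge2$ is audited only after an audit of length at least $q^{h-2}$ has been completed. The final stack therefore has height at most $3+\log T/\log q$, and its potential is at least $-2G(3+\log T/\log q)$.

The potential starts at $0$. Outside audits, it changes only when a search pushes a node, and Step 1 bounds the expected total of these increases by $O(G+B)$. Summing (9) over the audits gives

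$$\mathbb E\sum_{\text{audits}}\omega=O\Big(qB+G\Big(1+\frac{\log T}{\log q}\Big)\Big).$$

By Lemma 4(a), the regret of the audits has the same order. Adding the searches, and recalling that $G=O(K\log(Mq)/\Delta)$, proves the theorem. $\square$

### Proof of Proposition 1

Take $\lambda=5\log(MT)$ and run only the searches of SAB. Commit to the candidate $i$ as soon as $u-v>B/s+8\sqrt{H/s}$.

With probability at least $1-6Te^{-\lambda}$, the bounds of Lemma 2 hold in all searches started by time $T$. The complementary event adds at most $1$ to the regret.

When the bounds hold and $i\ne1$, we have $u\le\mu_1+\sqrt{H/s}$ and $v\ge\mu_1-B/s-7\sqrt{H/s}$, so the player does not commit. By Lemma 3(b), it commits to expert $1$ at the latest at the first scale $s>(G+512B)/\Delta$. By Lemma 3(a), the searches up to this scale cost $O(G+B)$. After the commitment, the regret is at most $B$. $\square$

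### Proof of Theorem 4

Let $\Psi=\frac K\Delta\big(\log(MT)+\frac{\log M\log T}{\log\kappa}\big)$. We may assume that $C\ge2$ in Theorem 3, and we take $\kappa_0=4C^2$.

*Upper bound.* Let $q$ be the largest power of two not exceeding $\min\{M,\kappa/C\}$. Then $4\le q\le M$ and $\log q\ge\frac12\min\{\log M,\log\kappa\}$. By Theorem 3, SAB is $(\kappa,O(\Psi))$-robust.

*Lower bound.* Consider a $(\kappa,F)$-robust player. If $F>\Delta\sqrt T$, the condition on $T$ gives $F\ge\frac{K\log M}\Delta T^{1/4}=\Omega(\Psi)$. So assume that $F\le\Delta\sqrt T$. The hypotheses imply $T^{1/4}\ge256$ and $\frac12\log M\le\Lambda\le\log M$. Since $I_0$ has budget $0$, its regret is a lower bound on $F$. We bound this regret in three ways.

First, Lemma 1 with $\tau=0$ and $W=T$ gives $F=\Omega(\frac K\Delta\log M)$.

Second, $\tau_0\le T^{3/4}$ and $\log(10\kappa)\le2\log\kappa$. Theorem 1 gives

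$$F=\Omega\Big(\frac K\Delta\log M\Big\lfloor\frac{\log T}{8\log\kappa}\Big\rfloor\Big).$$

The first bound allows us to drop the floor.

Third, we use the classical two-point argument. Fix $k$ and $m\in S_k$. Let $N$ count all probes of group $k$ up to time $T$, and let $P_m$ refer to $I_{m,0}$, whose budget is $0$. Markov's inequality gives

$$P_0(N>T/8)\le\frac{8F}{\Delta T}\le\frac8{\sqrt T}.$$

Except with probability $e^{-T/8}$, we have $w_m(t)=1$ in at least $T/4$ rounds. The first inequality of (1) then gives

$$P_m(N\le T/8)\le\frac{4F}{\Delta T}+e^{-T/8}\le\frac5{\sqrt T}.$$

The Bretagnolle–Huber inequality ([18], Theorem 14.2) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. Hence

$$\mathrm{KL}(P_0,P_m)\ge\log(\sqrt T/26)\ge\tfrac14\log T .$$

Only plays of action $k$ contribute to this divergence. Since $p\pm4\Delta\in[\frac18,\frac58]$, each contributes at most $16\Delta^2/(\frac18\cdot\frac78)\le147\Delta^2$. So $\mathbb E_0N\ge\log T/(588\Delta^2)$. Summing over the groups gives $F=\Omega(\frac K\Delta\log T)$.

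The three bounds together give $F=\Omega(\Psi)$. $\square$
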